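# A Short Proof of the Asymptotic Normality of Majority-Vote Estimators of Malware Detection Metrics

Claude

*Autonomous unpublished manuscript*

***Abstract*— When true labels are unavailable, a malware detector is often evaluated against the majority vote of a panel of detectors. Du, Sun, Chen, Cho, and Xu showed that the resulting estimators are asymptotically normal, using an eight-dimensional normal approximation and the multivariate delta method. In this paper, we give a one-dimensional proof that treats all of these estimators at once. We clear the denominator of the estimator and then read the smallness of each summand off the formula for the variance. The only limit theorem used is Lévy's continuity theorem. The proof allows arbitrary class imbalance, vanishing cell probabilities, and dependence between detectors. It also exposes a misprint in one of the published variances and, combined with the Berry–Esseen inequality, gives an explicit finite-sample error bound.**

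***Index Terms*— Malware detection, ground truth, majority voting, ratio estimators, asymptotic normality.**

## I. Introduction

THE error rates of a malware detector are easy to measure on files whose true labels are known. Large collections of files rarely come with such labels, so the majority vote of several detectors is used in their place. The resulting *naïve* estimators are biased, and their distributions must be understood before the bias can be corrected.

Du *et al.* [1] determine these distributions. Their main result [1, Theorem 2] states that the naïve estimators of a detector's false positive probability, false negative probability, and two predictive values are asymptotically normal, with explicit means and variances. Their proof approximates two multinomial vectors by a normal vector in eight dimensions and applies the multivariate delta method. The shortest alternative known to us is the textbook treatment of ratio estimators (cf. [2, Ch. 6]), which combines a central limit theorem for a residual, a law of large numbers for the denominator, and Slutsky's theorem. Both approaches approximate the ratio by a linear statistic. In the present paper, we express the distribution function of the ratio directly through linear statistics, so that no such approximation is needed.

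### A. Key Contribution

Our contributions are the following:

1) We prove Theorem 2 of [1], together with its Theorem 1, by a single scalar argument that uses no result of [1]. The argument combines the classical device of clearing the denominator [3], [4] with one inequality that handles all class proportions and all boundary values of the parameters.
2) We show that two coefficients are interchanged in part 3 of [1, Theorem 2]. That part is false as printed, and we prove its corrected form.
3) As a by-product, we bound the error of the normal approximation by $0.87/\sqrt{\lambda}$, where $\lambda$ is the smallest nonzero expected cell count.

Section II sets up the problem, and Section III states the results. Section IV applies them to the positive predictive value. Section V compares the proofs and examines the assumptions. Section VI covers related work, and Section VII concludes. The complete proof of the main theorem is in Appendix A. The finite-sample bound, which that proof does not use, is proved in Appendix B.

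*Notations:* The following symbols are used throughout:

- $m$, $n$: The numbers of files and of detectors
- $a_i$: The true label of file $i$ (0 for benign, 1 for malicious)
- $m_c$: The number of files with true label $c$
- $X_{ij}$, $Y_i$: The labels given to file $i$ by detector $j$ and by the vote
- $I$, $\mathrm{E}$, $\mathrm{sd}$: Indicator, expectation, and standard deviation
- $\Phi$: The standard normal distribution function
- $\mathrm{i}$: The imaginary unit

## II. Problem Statement and a Common Form of the Estimators

### A. Problem Statement

The true labels are fixed but unknown, and the voted label is $Y_i=I(\sum_{k=1}^n X_{ik}\ge n/2)$. We fix a detector $j$ and drop it from most subscripts. The *cell* of file $i$ is the pair

$$C_i=(Y_i,X_{ij})\in\{00,01,10,11\}.$$

*Assumption 1 (Homogeneity): Files with the same true label have identically distributed cells.*

*Assumption 2 (Independence of Files): The cells $C_1,\dots,C_m$ are mutually independent.*

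*Remark 1:* Both assumptions hold in the model of [1], where the $X_{ik}$ are independent and have distributions determined by $k$ and $a_i$. The independence assumption of [1] is displayed for pairs of labels, but it is used there as mutual independence, and we read it in the same way. We do not need different detectors to act independently on the same file.

For a cell or a set of cells $U$, let $p_{c,U}$ be the probability that a file with true label $c$ falls in $U$. Following [1], for disjoint $U$ and $V$ we write

$$\mu_{c,U}=m_cp_{c,U},\qquad \sigma^2_{c,U}=m_cp_{c,U}(1-p_{c,U}),\qquad \rho_{c,U,V}=-m_cp_{c,U}p_{c,V}.$$

*Definition 1 (Smallest expected cell count): Let $\lambda$ be the smallest nonzero number among the eight values $\mu_{c,w}$, where $c\in\{0,1\}$ and $w$ is a cell.*

If the detectors are fixed, then $m_0\to\infty$ and $m_1\to\infty$ imply $\lambda\to\infty$, whatever the ratio $m_0/m_1$ does. All limits below are taken along an arbitrary sequence of experiments with $\lambda\to\infty$. They therefore include the regime of [1].

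### B. A Common Form

Let $A$ and $B$ count the files in two disjoint sets of cells $U$ and $V$. Each naïve estimator of [1] has the form

$$R=A/D,\qquad D=A+B,$$

as listed in Table I. When $D=0$, the estimator may be given any value. We assume that $M=\mathrm{E}D>0$, since otherwise both the estimator and the formulas of [1] read $0/0$.

TABLE I. THE NAÏVE ESTIMATORS, WITH THE NAMES USED IN [1] FOR THE QUANTITIES IN EQS. (1)–(2)

| Metric | $R$ | $U$ | $V$ | $r$ | $\sigma^2$ | $(g,h)$ |
|---|---|---|---|---|---|---|
| False positive probability | $\tilde p_{+j}$ | 01 | 00 | $\mu_{+j}$ | $\sigma^2_{+j}$ | $(d_1,d_2)$ |
| False negative probability | $\tilde p_{-j}$ | 10 | 11 | $\mu_{-j}$ | $\sigma^2_{-j}$ | $(d_3,d_4)$ |
| Positive predictive value | $\tilde q_{+j}$ | 11 | 01 | $\upsilon_{+j}$ | $\delta^2_{+j}$ (corrected) | $(e_1,e_2)$ |
| Negative predictive value | $\tilde q_{-j}$ | 00 | 10 | $\upsilon_{-j}$ | $\delta^2_{-j}$ | $(e_3,e_4)$ |
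| Fraction of malicious files | $\tilde\pi_1$ | 10, 11 | 00, 01 | $\mu_1$ | $\sigma_1^2$ | – |

## III. Statistical Properties of the Naïve Estimators

### A. Methodology

The proof has two steps.

- Step 1: Show that every nonconstant statistic of the form $\sum_i f(C_i)$ is nearly normal, regardless of the function $f$.
- Step 2: Rewrite $R\le\theta$ as $A-\theta D\le0$, and apply Step 1 to $A-\theta D$.

### B. Linear Statistics

The first step is the following lemma, proved in Appendix A.

*Lemma 1: Let $f$ be a real function on the four cells, which may change from one experiment to the next. Suppose that $L=\sum_{i=1}^m f(C_i)$ has standard deviation $\tau>0$. Then*

$$|f(C_i)-\mathrm{E}f(C_i)|\le\tau/\sqrt\lambda\quad\text{almost surely, for every } i,$$

*and $(L-\mathrm{E}L)/\tau$ converges in distribution to the standard normal law as $\lambda\to\infty$.*

### C. Ratios

The second step gives the main theorem, also proved in Appendix A.

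*Theorem 1: Define*

$$r=\frac{\mu_{1,U}+\mu_{0,U}}{M},\qquad g=\frac{\mu_{1,V}+\mu_{0,V}}{M^2},\qquad h=-\frac{\mu_{1,U}+\mu_{0,U}}{M^2},\tag{1}$$

*where $M=\mu_{1,U}+\mu_{0,U}+\mu_{1,V}+\mu_{0,V}$, and*

$$\sigma^2=\sum_{c=0}^1\left(g^2\sigma^2_{c,U}+2gh\,\rho_{c,U,V}+h^2\sigma^2_{c,V}\right).\tag{2}$$

*If $\sigma>0$, then $R$ is asymptotically normal with mean $r$ and variance $\sigma^2$. That is, as $\lambda\to\infty$,*

$$\Pr(R\le r+x\sigma)\to\Phi(x)\quad\text{for every real }x.$$

*If $\sigma=0$, then $R=r$ with probability at least $1-1/\lambda$.*

*Remark 2:* The first four rows of Table I give the four parts of [1, Theorem 2], with part 3 corrected as in Section IV. In the last row, $D=M=m$ and $\sigma^2_{c,U}=\sigma^2_{c,V}=-\rho_{c,U,V}$. Hence $\sigma^2=(\sigma^2_{1,U}+\sigma^2_{0,U})/m^2$, which gives [1, Theorem 1].

Since Step 2 involves no approximation of $R$, an error bound for sums carries over to the ratio. Appendix B gives the details.

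*Theorem 2: In every experiment with $\sigma>0$,*

$$\sup_x\left|\Pr(R\le r+x\sigma)-\Phi(x)\right|\le\frac{0.87}{\sqrt\lambda}.$$

*Insight 1: One number, the smallest nonzero expected cell count, controls the accuracy of the normal approximation for all five estimators.*

## IV. Application

For the positive predictive value, the numerator counts cell 11. Eq. (2) therefore gives

$$\delta^2_{+j}=\sum_{c=0}^1\left(e_1^2\sigma^2_{c,11}+2e_1e_2\,\rho_{c,01,11}+e_2^2\sigma^2_{c,01}\right).\tag{3}$$

With the same definitions of $e_1$ and $e_2$, part 3 of [1, Theorem 2] attaches $e_1^2$ to cell 01 and $e_2^2$ to cell 11.

The two formulas can differ even asymptotically. Take three independent detectors whose error probabilities all equal $1/2$. Then $p_{c,11}=3/8$ and $p_{c,01}=1/8$ for both values of $c$, so $e_1=1/(2m)$ and $e_2=-3/(2m)$. Eq. (3) and the printed formula give, respectively,

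$$\frac{15+18+63}{256m}=\frac{3}{8m}\qquad\text{and}\qquad\frac{7+18+135}{256m}=\frac{5}{8m}.$$

Thus the estimator, standardized as printed, has a normal limit with variance $3/5$ rather than 1. As a check, given $D>0$, the count $A$ is Binomial$(D,3/4)$. So $R$ has conditional variance $3/(16D)$, where $D/m\to1/2$ in probability.

The misprint does not affect the adjusted estimators of [1], which use only the asymptotic means.

## V. Discussion

### A. Further Comparison With Earlier Proofs

The proof in [1] delegates its work to the multivariate central limit theorem and the multivariate delta method. The usual form of the delta method expands around a fixed point at the scale $m^{-1/2}$. It needs a supplementary argument when $m_1/m$ does not converge, and it gives only a degenerate limit when $m\sigma^2\to0$. Our proof uses neither theorem, and these cases need no separate treatment.

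The textbook proof starts from $R-r=(A-rD)/D$. It must
(i) prove a central limit theorem for $A-rD$, whose summands change with $r$;
(ii) prove that $D/M\to1$ in probability;
(iii) discard the event $D=0$; and
(iv) apply Slutsky's theorem.

Our proof replaces (ii)–(iv) with two implications and the triangle inequality. The only fact it needs about the spread of the denominator is $\operatorname{Var}D\le M$.

For (i), the usual shortcut is that the summands are bounded while the variance of their sum diverges. This shortcut does not cover the whole theorem. Suppose that detector $j$ has false positive probability $1/2$, and that there are two other detectors and no other errors of any kind. For $\tilde q_{+j}$ we then have $A=m_1$ and $B\sim\text{Binomial}(m_0,1/2)$. Hence $\operatorname{Var}(A-rD)=r^2m_0/4\le m_1^2/m_0$, which tends to zero if $m_1=o(\sqrt{m_0})$. The inequality in Lemma 1 is invariant under scaling, so it covers such cases automatically.

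### B. Does the Proof Depend on Assumption 1?

Assumption 1 serves to write out Eq. (2) and to make the summands small. Suppose that we drop it, and define $r=\mathrm{E}A/M$, $s=\mathrm{sd}(A-rD)$, and $\sigma=s/M$. Then $(R-r)/\sigma$ is still asymptotically standard normal, provided that $s\to\infty$.

To see this, note that the $i$-th summand of $A-rD$ has absolute value at most $I(C_i\in U\cup V)$. Hence $s^2\le M$, so $M\to\infty$ and $\sigma\to0$. In the notation of Appendix A, we again have $|\tau/s-1|\le|x|/\sqrt M\to0$. The standardized summands of $L$ are bounded by $\epsilon=(1+|x|\sigma)/\tau\to0$, and the rest of the proof is unchanged.

### C. Limitations

First, independence between files is still required. Second, the bound in Theorem 2 is uninformative when some cell is possible but very rare, although the condition $s\to\infty$ above may still hold. Third, like [1, Theorem 2], our results concern the naïve estimators and not the adjusted ones.

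## VI. Related Work

The model in which each labeler has its own class-dependent error probabilities goes back to Dawid and Skene [5]. Kantchelian *et al.* [6] use such a model to aggregate malware labels. The estimators studied here, and the statement of their asymptotic normality, are due to Du *et al.* [1].

The ingredients of our proof are classical. Studying a ratio through $A-\theta D$ is the device of Geary [3] and Fieller [4]; see also Hinkley [7]. The characteristic function estimate in Lemma 1 is the standard one behind the Lindeberg and Lyapunov theorems [8, Sec. 27]. The inequality in Lemma 1 is an elementary form of the familiar requirement that expected cell counts be large. Our contribution is to combine them into a proof with no linearization error and no case analysis over the parameters.

The closest work in method is that of Dervovic and Cashmore [9]. They clear the denominator and apply the Berry–Esseen inequality to classifier metrics with missing labels. They treat ratios of two weighted sums of the same Bernoulli variables, and pass through a ratio of Gaussian variables. In contrast, each file here has three relevant outcomes ($U$, $V$, or neither), and no Gaussian ratio is needed.

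Barretto and Lubberts [10] study ratios built from two independent binomial variables by Taylor expansion, with separate regimes for the relative sample sizes. Pinelis and Molzon [11] prove Berry–Esseen bounds for the multivariate delta method in general. Thus the order $m^{-1/2}$ for fixed parameters and class proportions is not new. What Theorem 2 adds is a small constant and a bound that depends on $\lambda$ alone.

## VII. Conclusion

We proved the asymptotic normality of five majority-vote estimators with one scalar argument, corrected one of the published variances, and obtained an explicit error bound. Dependence between files and the distributions of the adjusted estimators are natural subjects for further work.

## Appendix A
## Proof of the Main Theorem

We use Lévy's continuity theorem [8, Theorem 26.3] in the following form: if the characteristic functions of a sequence of real random variables converge pointwise to $e^{-t^2/2}$, then their distribution functions converge pointwise to $\Phi$.

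*Lemma 1:* Let $\bar f_c$ be the mean of $f(C_i)$ for a file with true label $c$. Adding the variances of the files gives

$$\tau^2=\sum_{c,w}\mu_{c,w}\,\bigl(f(w)-\bar f_c\bigr)^2 .$$

Each term is at most $\tau^2$, and $\mu_{c,w}\ge\lambda$ for every pair $(c,w)$ that can occur. Hence $|f(w)-\bar f_c|\le\tau/\sqrt\lambda$ for every such pair, which is the first claim.

The variables $\xi_i=(f(C_i)-\mathrm{E}f(C_i))/\tau$ are therefore independent, centered, and bounded by $\epsilon=\lambda^{-1/2}$. Their variances satisfy $v_i\le\epsilon^2$ and $\sum_iv_i=1$. By Taylor's theorem, $\mathrm{E}e^{\mathrm{i}t\xi_i}$ and $e^{-t^2v_i/2}$ differ from $1-t^2v_i/2$ by at most $|t|^3\epsilon v_i/6$ and $t^4\epsilon^2v_i/8$, respectively. Since $|\prod z_i-\prod z_i'|\le\sum|z_i-z_i'|$ for complex numbers of modulus at most 1,

$$\left|\mathrm{E}e^{\mathrm{i}t\sum_i\xi_i}-e^{-t^2/2}\right|\le\frac{|t|^3\epsilon}{6}+\frac{t^4\epsilon^2}{8}\to0 .$$

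The continuity theorem gives the second claim. ∎

*Theorem 1:* Eq. (2) is the variance of $gA+hB$, added up over the files. Since $g=(1-r)/M$ and $h=-r/M$, we have $gA+hB=(A-rD)/M$. Thus $A-rD$ has mean 0 and standard deviation $s=M\sigma$. Moreover, $D$ is a sum of independent indicators, so $\operatorname{Var}D\le M$. Also $M\ge\lambda$, because $M$ is a nonzero sum of expected cell counts.

Suppose that $\sigma>0$. Fix $x$ and let

$$L=A-(r+x\sigma)D,$$

which has the form required in Lemma 1. Then

$$L<0\ \Longrightarrow\ R\le r+x\sigma\ \Longrightarrow\ L\le0.\tag{4}$$

This holds also when $D=0$, because then $L=0$. The mean of $L$ is $-xs$. By the triangle inequality for standard deviations, $\tau=\mathrm{sd}(L)$ satisfies

$$|\tau-s|\le|x|\,\sigma\,\mathrm{sd}(D)\le\frac{|x|\,s}{\sqrt M}\le\frac{|x|\,s}{\sqrt\lambda}.\tag{5}$$

Hence $\tau/s\to1$, and in particular $\tau>0$ eventually. With $T=(L-\mathrm{E}L)/\tau$, Eq. (4) gives

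$$\Pr(T<xs/\tau)\le\Pr(R\le r+x\sigma)\le\Pr(T\le xs/\tau).\tag{6}$$

Now $xs/\tau\to x$, the law of $T$ tends to the standard normal law by Lemma 1, and $\Phi$ is continuous. Both bounds in Eq. (6) therefore tend to $\Phi(x)$.

If $\sigma=0$, then $A=rD$ almost surely, so $R=r$ unless $D=0$. By Chebyshev's inequality, $\Pr(D=0)\le\operatorname{Var}D/M^2\le1/\lambda$. ∎

## Appendix B
## Proof of the Finite-Sample Bound

We use the Berry–Esseen inequality in the following form [12], [13]: if $\xi_1,\dots,\xi_m$ are independent and centered, with variances summing to 1, then

$$\sup_y\Bigl|\Pr\Bigl(\sum_i\xi_i\le y\Bigr)-\Phi(y)\Bigr|\le0.57\sum_i\mathrm{E}|\xi_i|^3 .$$

Taking left limits gives the same bound with "$<y$" in place of "$\le y$".

*Theorem 2:* Keep the notation of Appendix A. Take $x$ with $\tau>0$, and put $y=xs/\tau$. By Lemma 1, $\sum_i\mathrm{E}|\xi_i|^3\le\epsilon$. So Eq. (6) gives

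$$|\Pr(R\le r+x\sigma)-\Phi(y)|\le0.57\epsilon .$$

If $x=0$, then $y=x$. Otherwise $x$ and $y$ have the same sign, and Eq. (5) says that $|1/y-1/x|\le\epsilon$. On each open half-line, the derivative of $z\mapsto\Phi(1/z)$ is bounded in absolute value by

$$\max_u u^2\Phi'(u)=\frac{2}{e\sqrt{2\pi}}<0.3 .$$

Hence $|\Phi(y)-\Phi(x)|\le0.3\epsilon$, and the total error is at most $0.87\epsilon$.

Finally, $\tau^2$ is a polynomial in $x$ of degree at most two, and it is positive at $x=0$. It therefore vanishes at no more than two points, to which the bound extends by right-continuity. ∎
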